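# When is maximum clique easy despite a large clique-core gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum clique problem is easy when the clique number $\omega$ is close to the degeneracy bound $d+1$. However, the two can be far apart in graphs as simple as a union of overlapping communities. Must an algorithm pay for every dense subgraph? We show that it need only pay for those lying in the common neighborhood of a small pattern. Fix a finite family $\mathcal F$ of graphs such that maximum clique is polynomial-time solvable on $\mathcal F$-free graphs. Let $d_{\mathcal F}$ be the largest degeneracy of the common neighborhood of an induced copy of a member of $\mathcal F$, and let $g_{\mathcal F}:=\max\{0,d_{\mathcal F}+1-\omega\}$. We give a deterministic algorithm that solves the problem on every $n$-vertex graph in time $1.28^{g_{\mathcal F}}d^{O(1)}n$, where the constants depend on $\mathcal F$. The parameter $g_{\mathcal F}$ never exceeds the clique-core gap $d+1-\omega$, and the assumption on $\mathcal F$ is necessary. As one special case, if every two nonadjacent vertices have fewer than $c$ common neighbors, then the running time is exponential only in $c-\omega$, and is polynomial whenever $\omega\ge c-O(\log n)$.

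**Keywords:** maximum clique; fixed-parameter tractable; degeneracy; clique-core gap; $c$-closed graphs; forbidden induced subgraphs; vertex cover.

## 1 Introduction

The maximum clique problem is NP-hard, yet it is routinely solved on networks with millions of vertices. Walteros & Buchanan (2020) explained much of this success by the *clique-core gap* $g:=(d+1)-\omega$, where $d$ is the degeneracy and $\omega$ is the clique number. They solved the problem in time $1.28^g n^{O(1)}$ and found that $g\le2$ on more than half of their real-life instances. On some of the others, however, $g$ exceeds 100. They asked whether better parameterizations exist, and observed that a natural candidate, the gap to a given coloring, is NP-hard already at zero.

Two other explanations come from different directions. Fox et al. (2020) consider *$c$-closed* graphs, in which any two nonadjacent vertices have fewer than $c$ common neighbors, and solve the problem in time $3^{c/3}n^{O(1)}$. Structural graph theory supplies polynomial-time algorithms for graphs that exclude certain induced subgraphs. Both have drawbacks. The first charges for all of $c$, even when the cliques are much larger than $c$. The second says nothing once a forbidden subgraph appears.

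Table 1 gives an example. The graph is a union of communities of size 101, with each vertex in ten of them. None of the known parameters in the table is small.

**Table 1:** Parameters of the 10,201-vertex net graph from Section 2.1, which has $\omega=101$.

| Parameter | Source | Exponential term | Value |
|---|---|---|---|
| degeneracy $d$ | Eppstein et al. (2013) | $3^{d/3}$ | 1,000 |
| clique-core gap $g$ | Walteros & Buchanan (2020) | $1.28^g$ | 900 |
| closure or weak closure $c$ | Fox et al. (2020) | $3^{c/3}$ | 91 |
| $\mathcal F$-gap, for $\mathcal F=\{\overline{K_2}\}$ | this paper | $1.28^{g_{\mathcal F}}$ | 0 |

Can the clique number be subtracted from the closure, as it can from the degeneracy? More generally, can forbidden subgraphs be tolerated in any number, so long as their common neighborhoods are sparse relative to the clique we seek? We show that the answer to both questions is yes.

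Fix a finite family $\mathcal F$ of graphs. The *$\mathcal F$-degeneracy* $d_{\mathcal F}$ is the largest degeneracy of the common neighborhood of an induced copy of a member of $\mathcal F$. The *$\mathcal F$-gap* is $g_{\mathcal F}:=\max\{0,d_{\mathcal F}+1-\omega\}$. Our main result is the following equivalence.

> Maximum clique can be solved in time $1.28^{g_{\mathcal F}}d^{O(1)}n$ on all graphs if and only if it can be solved in polynomial time on $\mathcal F$-free graphs.

Thus every tractable class defined by finitely many forbidden induced subgraphs yields a gap parameter. Each of these gaps is at most $g$. When $\mathcal F$ consists of a single vertex, we recover fixed-parameter tractability in $g$. When it consists of two nonadjacent vertices, we get fixed-parameter tractability in $c-\omega$. The graphs of gap zero for this second choice include all graphs with $g=0$, all graphs with $\omega\ge c$, and all graphs with no induced 4-cycle.

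These are worst-case results. The polynomial factor of the general algorithm has large degree, and we report no experiments.

**Our Contributions.** In Section 2, we define the parameter and review earlier work. In Section 3, we give the algorithm. It rests on a covering theorem, which places every large clique in one of a few subproblems, each of them $\mathcal F$-free or small. The same theorem solves maximum clique on $c$-closed graphs in time $1.2^cn^{O(1)}$. In Section 4, we show that a $c$-closed graph has at most $\binom n2+1$ maximal cliques of size at least $c$, and that a simple greedy procedure finds them all. In Section 5, we show that the dependence on the gap essentially matches that of vertex cover, and that closure cannot be replaced by weak closure. In Section 6, we conclude with open problems.

## 2 Background

We consider a simple graph $G=(V,E)$ with $n$ vertices and at least one edge. Its complement is $\overline G$, its vertex cover number is $\tau(G)$, and $N(v)$ is the neighborhood of a vertex $v$. The *common neighborhood* of $S\subseteq V$ is
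$$\Gamma(S):=\{v\in V\setminus S\mid v\text{ is adjacent to every vertex of }S\},$$
so that $\Gamma(\emptyset)=V$. The empty set counts as a clique. A vertex is not counted among its own non-neighbors.

### 2.1 Community Graphs

Suppose that $G$ is the union of some cliques, called communities, and an arbitrary graph of maximum degree $D$. Suppose also that each vertex is in at most $r$ communities, and that two communities share at most $s$ vertices. Then two nonadjacent vertices have at most $sr^2+2D$ common neighbors. This bound is independent of the community sizes, whereas the degeneracy can be about $r$ times the size of a community.

*Net graphs* are a concrete case. Let $q$ be prime, and choose $r$ directions in the affine plane over $\mathbb F_q$, where $2\le r\le q$. Two points are adjacent if the line through them has a chosen direction. The graph is $r(q-1)$-regular, and nonadjacent points have exactly $r(r-1)$ common neighbors. Lines in chosen directions are cliques, and the lines in any unchosen direction give a proper $q$-coloring. Hence $\omega=q$ and $g=(r-1)(q-1)$. Table 1 takes $q=101$ and $r=10$.

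### 2.2 Degeneracy, Obstructions, and the $\mathcal F$-Gap

The degeneracy $d(G)$ is the largest minimum degree of a nonempty subgraph of $G$. The graph with no vertices is assigned degeneracy $-1$. A *minimum degree (MD) ordering* is obtained by repeatedly removing a vertex of minimum degree, which takes linear time (Matula & Beck 1983). The *closed right-neighborhood* of a vertex consists of the vertex and its later neighbors. It has at most $d(G)+1$ vertices, and every nonempty clique lies in the closed right-neighborhood of its earliest vertex.

Throughout, $\mathcal F$ is a fixed finite family of graphs, each having between $1$ and $f$ vertices. Hidden constants may depend on $\mathcal F$.

**Definition 1 (obstruction, clean).** *An obstruction is a set $O\subseteq V$ that induces a graph isomorphic to a member of $\mathcal F$. A set $U\subseteq V$ is clean if it contains no obstruction. The graph is $\mathcal F$-free if $V$ is clean.*

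**Definition 2 ($\mathcal F$-degeneracy, $\mathcal F$-gap).** *Let $d_{\mathcal F}(G)$ be the maximum of $d(G[\Gamma(O)])$ over all obstructions $O$, or $-1$ if there are none. Let $g_{\mathcal F}(G):=\max\{0,d_{\mathcal F}(G)+1-\omega(G)\}$.*

The value $d_{\mathcal F}$ is computable in polynomial time, is at most $d$, and does not increase when vertices are deleted. In particular, $g_{\mathcal F}\le g$. Unlike $d+1$, the number $d_{\mathcal F}+1$ can be much smaller than $\omega$.

The *cocktail party graph* $CP_t$ is the complement of a perfect matching on $2t$ vertices. Thus $CP_1=\overline{K_2}$ and $CP_2=C_4$. Two observations will be useful.

- If $G$ is $c$-closed and $\mathcal F=\{CP_1\}$, then $d_{\mathcal F}+1\le c-1$.
- If $G$ is $CP_{t+1}$-free and $\mathcal F=\{CP_t\}$, then each $\Gamma(O)$ is a clique, so $g_{\mathcal F}=0$.

### 2.3 Previous Work

The gap parameterization of Walteros & Buchanan (2020) has been carried over to clique relaxations by Figiel et al. (2022), Wang et al. (2023), and Chang (2024). Algorithms parameterized by closure or weak closure are given by Fox et al. (2020) and Koana et al. (2020). For maximum clique, they list all maximal cliques, of which there can be exponentially many in $c$. We know of no earlier algorithm parameterized by $c-\omega$.

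A $CP_t$-free graph has $n^{O(t)}$ maximal cliques (Balas & Yu 1989, Alekseev 1991, and Farber 1989 for $t=2$). They can be listed in polynomial time per clique (Tsukiyama et al. 1977). Maximum independent set is polynomial-time solvable on claw-free graphs (Minty 1980) and on $P_6$-free graphs (Grzesik et al. 2022), so maximum clique is polynomial-time solvable on their complements.

Several of our ingredients have precedents. Passing to the common neighborhood of a sample is the idea behind dependent random choice (Fox & Sudakov 2011). Separating vertices by the fraction of a family that they affect is used by Gartland & Lokshtanov (2020) and in a clique covering lemma of the preprint *Clique aggregation in hereditary graph classes* (2026). Nikabadi & Rzążewski (2026) construct quasi-polynomially many obstruction-free subproblems under a different hypothesis. Our final branching step is standard; Cygan & Pilipczuk (2013) incur the same overhead when reducing split vertex deletion to vertex cover. That step alone would give $n^{O(\log n)}$ subproblems, which is too many for fixed-parameter tractability. The main new ingredient is Lemma 2, which removes the quasi-polynomial dependence on $n$.

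### 2.4 Subroutines

We use the identity $\omega(G)=n-\tau(\overline G)$. Whether $\tau\le k$ can be decided in time $O(1.2738^k+kn)$ (Chen et al. 2010). We also use the hitting property of expander walks.

**Lemma 1 (Ajtai et al. (1987)).** *Let $\Omega$ be a nonempty set whose size is a perfect square, and let $N\ge1$. In time $(N|\Omega|)^{O(1)}$ one can list a nonempty family $\mathcal W$ of subsets of $\Omega$, each of size at most $\ell=O(\log 2N)$, with the following property. Given any $N$ or fewer subsets of $\Omega$, each of size at least $|\Omega|/16$, some $W\in\mathcal W$ meets all of them.*

To obtain this form, take a constant-degree expander on $\Omega$ whose nontrivial normalized eigenvalues have absolute value at most $1/32$. A fixed power of the Margulis graph will do. A random walk of $t$ steps misses a given set of density at least $1/16$ with probability at most $(31/32)^t$ (Hoory et al. 2006, Theorem 3.6). Let $\mathcal W$ consist of the vertex sets of all $t$-step walks, for the least $t$ with $N(31/32)^t<1$.

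## 3 A New Algorithm for Maximum Clique

In this section, we give an algorithm **main** that takes a graph $G$ and a positive integer $p$. It computes a number $b\le d_{\mathcal F}(G)+1$, and then either returns $\omega$ or reports that $\omega<b-p$.

**Definition 3 (subproblem).** *A subproblem is a pair $(Z,U)$ in which $Z$ is a clique and $U\subseteq\Gamma(Z)$. It covers a clique $K$ if $Z\subseteq K\subseteq Z\cup U$.*

**main**$(G,p)$

1. compute an MD ordering $(v_1,\dots,v_n)$, and let $G_i$ be the subgraph induced by the closed right-neighborhood of $v_i$;
2. let $b:=1+\max_i d_{\mathcal F}(G_i)$;
3. for each $i$ and each subproblem $(Z,U)$ output by **cover**$(G_i,b,p)$ do
   - (a) if $U$ is clean, record $|Z|+\omega(G[U])$;
   - (b) else if $\tau(\overline G[U])\le|Z|+|U|-(b-p)$, record $|Z|+|U|-\tau(\overline G[U])$;
4. if some recorded value is at least $b-p$, return the largest one; else return "no."

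The subproblems come from the next two procedures. In them, $G=(V,E)$ denotes the graph passed to **cover**.

**cover**$(G,b,p)$

1. if $V$ is clean, output $(\emptyset,V)$ and stop;
2. let $B_1,\dots,B_N$ be the empty set together with the closed right-neighborhoods in an MD ordering of $G[\Gamma(O)]$, over all obstructions $O$;
3. compute the families $\mathcal Z$ and $\mathcal S$ of Lemma 2 below;
4. for each $Z\in\mathcal Z$ that is a clique, output $(Z,\Gamma(Z))$;
5. for each $S\in\mathcal S$, call **branch**$(\emptyset,S)$.

**branch**$(Z,U)$

1. if $U$ is clean or $|Z|+|U|\le b+f$, output $(Z,U)$ and return;
2. pick a vertex $v$ of minimum degree in $G[U]$;
3. call **branch**$(Z,U\setminus\{v\})$ and **branch**$(Z\cup\{v\},U\cap N(v))$.

### 3.1 Illustration of the Algorithm

Say that a set *escapes* if it is contained in none of $B_1,\dots,B_N$. A clique that escapes lies in the common neighborhood of no obstruction, so its own common neighborhood is clean.

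Consider **cover** on the net graph of Table 1, with $\mathcal F=\{\overline{K_2}\}$. Each $B_j$ has at most 90 vertices, so each community $K$ escapes. In fact, any ten points $Z\subseteq K$ escape. An outside point has only nine neighbors in $K$, so $\Gamma(Z)=K\setminus Z$, and the subproblem $(Z,\Gamma(Z))$ reveals $K$.

In general, the number of vertices needed to escape is unbounded, so we cannot try all possibilities. Moreover, a clique with at most $b$ vertices may not escape at all. The next lemma deals with both issues.

### 3.2 Analysis of the Algorithm

The lemma concerns arbitrary set systems.

**Lemma 2 (escape lemma).** *Let $B_1,\dots,B_N$, with $N\ge1$, be subsets of an $n$-element set $V$, each of size at most $b$. Let $p\ge1$ be an integer. In deterministic time $(nN)^{O(1)}$ one can compute*

- *a family $\mathcal Z$ of sets that escape, and*
- *a family $\mathcal S$ of sets of size at most $b+50p^2$,*

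*such that every $K\subseteq V$ with $|K|\ge b-p$ contains a member of $\mathcal Z$ or is contained in a member of $\mathcal S$.*

*Proof.* We may assume that $p<n$, since otherwise $\mathcal S=\{V\}$ works. We carry out the construction below for every $B\in\{B_1,\dots,B_N\}$ and every integer $\sigma\in[p,n]$ such that $|B|\ge b-2\sigma$.

Call an index $j$ *far* if $|B\setminus B_j|\ge3\sigma$, and *near* otherwise. For near $j$, let $C_j:=B_j\setminus B$. Then
$$|C_j|=|B_j|-|B|+|B\setminus B_j|<5\sigma. \tag{1}$$

*The samples.* Let $q$ be the power of two with $4\sigma\le q<8\sigma$. Identify $V$ with a subset of the field $\mathbb F$ whose order is the least power of two that is at least $8n$. Let $\Omega:=\mathbb F^2$. For $\theta=(\alpha,\beta)\in\Omega$, let $h_\theta(v)$ consist of the first $\log_2q$ bits of $\alpha v+\beta$. For uniformly random $\theta$, the values $h_\theta(v)$, $v\in V$, are uniform and pairwise independent.

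Given a map $s$ from $V$ to the $q$ possible values, define
$$R_\theta:=\{v\in V\mid h_\theta(v)=s(v)\},\qquad R_W:=\bigcup_{\theta\in W}R_\theta\quad\text{for }W\subseteq\Omega.$$
Let $\mathcal W$ and $\ell$ be given by Lemma 1. We choose $s$ so that
$$\Phi(s):=\sum_{W\in\mathcal W}\ \sum_{j\text{ near}}2^{|R_W\cap C_j|}$$
is polynomially bounded, as follows. Suppose that $s$ is uniformly random. For a fixed $W\in\mathcal W$, the events $v\in R_W$ are independent, and each has probability at most $\ell/q$. By (1), each term of $\Phi$ has expectation at most $(1+\ell/q)^{5\sigma}\le e^{5\ell/4}$. After some values of $s$ have been fixed, the conditional expectation of each term is an explicit product over $C_j$. So, fixing the values one at a time, we can find in polynomial time a map $s$ with
$$\Phi(s)\le|\mathcal W|\,N\,e^{5\ell/4}=(nN)^{O(1)}. \tag{2}$$

A *base* is a set of the form $B\cap R_{W'}$, where $W'\subseteq W$ for some $W\in\mathcal W$. There are at most $2^\ell|\mathcal W|=(nN)^{O(1)}$ bases.

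*The first list.* Consider every base $Z_0$, every $W\in\mathcal W$, every near $j$, every $Y\subseteq R_W\cap C_j$, and every $y\in V$. Add $Z_0\cup Y\cup\{y\}$ to $\mathcal Z$ if it escapes. By (2), this takes polynomial time.

*The second list.* This part is carried out only when $\sigma=p$. For $Y\subseteq V\setminus B$, let $M(Y)$ be the number of near $j$ with $Y\subseteq C_j$. We grow a tree from the root $Y=\emptyset$.

If $M(Y)=0$, the node $Y$ is *terminal*. For every base $Z_0$, we add $Z_0\cup Y$ to $\mathcal Z$ if it escapes.

If $M:=M(Y)>0$, write $M_y:=M(Y\cup\{y\})$ for $y\in V\setminus B$. Call $y$ *popular* at $Y$ if $M_y>M/(10p)$. By (1),
$$\sum_{y\in V\setminus B}M_y<5pM, \tag{3}$$
so fewer than $50p^2$ elements are popular. We add to $\mathcal S$ the union of $B$ and the popular elements. For each unpopular $y\in V\setminus B$, we create the child $Y\cup\{y\}$.

The subtree rooted at $Y$ has at most $M(Y)^2$ nonterminal nodes. This is clear for $M\le1$. For $M\ge2$, induction and (3) bound their number by
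$$1+\sum_{y\text{ unpopular}}M_y^2\le1+\frac{M}{10p}\cdot5pM=1+\frac{M^2}{2}\le M^2.$$
So the tree has at most $(n+1)N^2$ nodes, and the whole construction takes polynomial time.

*Correctness.* Let $|K|\ge b-p$. Choose $B$ among the $B_j$ to minimize $|K\setminus B|$, and set
$$A:=K\setminus B,\qquad X:=B\setminus K,\qquad \sigma:=\max\{|A|,p\}.$$
Then $|K\cap B|\ge b-p-|A|\ge b-2\sigma$. Thus the pair $(B,\sigma)$ is considered above, and $|X|\le2\sigma$.

We choose *targets* $D_j\subseteq K\setminus B_j$, each of size $\sigma$.

- For far $j$, we have $|(K\cap B)\setminus B_j|\ge3\sigma-|X|\ge\sigma$. We choose $D_j$ inside this set, so that $D_j\subseteq B$.
- For near $j$, we choose a target only if $|A|\ge p$. In that case $|K\setminus B_j|\ge|A|=\sigma$ by the choice of $B$.

Let $\Omega_j$ be the set of $\theta$ for which $R_\theta$ meets $D_j$ and misses $X$. For uniformly random $\theta$, the events $v\in R_\theta$ are pairwise independent and have probability $1/q$. Therefore
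$$\frac{|\Omega_j|}{|\Omega|}\ge\sum_{x\in D_j}\Pr\big[R_\theta\cap(D_j\cup X)=\{x\}\big]\ge\frac\sigma q\Big(1-\frac{3\sigma}q\Big)\ge\frac1{16},$$
where the last inequality holds because $1/8<\sigma/q\le1/4$.

By Lemma 1, some $W\in\mathcal W$ meets every $\Omega_j$. Let $W':=\{\theta\in W\mid R_\theta\cap X=\emptyset\}$, and let $Z_0$ be the base $B\cap R_{W'}$. The set $R_{W'}$ misses $X$ and meets every target. Consequently,
$$Z_0\subseteq K,\quad\text{and}\quad Z_0\not\subseteq B_j\text{ for every far }j. \tag{4}$$

First suppose that $|A|\ge p$. Then every index has a target, so $K\cap R_{W'}=Z_0\cup(A\cap R_{W'})$ escapes. The set $Z_0\subseteq B$ does not. Add the elements of $A\cap R_{W'}$ to $Z_0$ one at a time. Let $y$ be the element whose addition first produces an escaping set, and let $Y$ be the set of elements added before it. Then $Z_0\cup Y\subseteq B_j$ for some $j$, which is near by (4). Hence $Y\subseteq R_W\cap C_j$, and the first list puts $Z_0\cup Y\cup\{y\}\subseteq K$ in $\mathcal Z$.

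Now suppose that $|A|<p$, so that $\sigma=p$. Start at the root of the tree, and move to a child $Y\cup\{y\}$ with $y\in A$ for as long as possible. If we stop at a nonterminal node, then every element of $A$ is popular there, and $K$ is contained in a member of $\mathcal S$. If we stop at a terminal node $Y\subseteq A$, then $Y$ is contained in no near $B_j$. By (4), the set $Z_0\cup Y\subseteq K$ escapes, and the second list puts it in $\mathcal Z$. □

We can now prove the covering theorem. It needs no assumption on the complexity of $\mathcal F$-free graphs.

**Theorem 1.** *Let $G$ be a graph, and let $b\ge d_{\mathcal F}(G)+1$ and $p\ge1$ be integers. Then **cover**$(G,b,p)$ runs in time $2^{O(\log^22p)}n^{O(1)}$ and outputs subproblems such that*

1. *every clique of size at least $b-p$ is covered by one of them, and*
2. *for each of them, $U$ is clean or $|Z|+|U|\le b+f$.*

*Proof.* Assume that $G$ has an obstruction, as otherwise there is nothing to prove. There are $n^{O(1)}$ sets $B_j$, each of size at most $d_{\mathcal F}(G)+1\le b$, so Lemma 2 applies. Every clique in the common neighborhood of an obstruction is contained in some $B_j$.

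Let $Z\in\mathcal Z$ be a clique. If $\Gamma(Z)$ contained an obstruction $O$, then $Z\subseteq\Gamma(O)$ and $Z$ would not escape. So $\Gamma(Z)$ is clean. Together with the stopping rule of **branch**, this proves item 2.

Let $K$ be a clique of size at least $b-p$. If $K$ contains some $Z\in\mathcal Z$, then $(Z,\Gamma(Z))$ covers it. Otherwise, $(\emptyset,S)$ covers it for some $S\in\mathcal S$. A clique covered by the input to **branch** is covered by the input to one of its two recursive calls. This proves item 1.

It remains to bound the number of calls. Define the *excess* of $(Z,U)$ to be $x:=|Z|+|U|-(b+f)$. Suppose that $x>0$ and that $U$ contains an obstruction $O$. We claim that some vertex of $U$ has at least $x/(f+1)$ non-neighbors in $U$. Note that $Z\subseteq\Gamma(O)$. We define a set $Q\subseteq U$ as follows.

- If $U\cap\Gamma(O)=\emptyset$, let $Q:=O$. The common neighbors of $Q$ in $Z\cup U$ are the vertices of $Z$. There are at most $b$ of them, since $Z$ is a clique in $G[\Gamma(O)]$.
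- Otherwise, let $w$ have minimum degree in $G[U\cap\Gamma(O)]$, and let $Q:=O\cup\{w\}$. The vertex $w$ also has minimum degree in $G[Z\cup(U\cap\Gamma(O))]$, because each vertex of $Z$ is adjacent to all other vertices there. This is a subgraph of $G[\Gamma(O)]$, so $Q$ has at most $b-1$ common neighbors in $Z\cup U$.

In both cases, at most $b+f$ vertices of $Z\cup U$ lie in $Q\cup\Gamma(Q)$, and these include all of $Z$. Hence at least $x$ vertices of $U\setminus Q$ have a non-neighbor in $Q$. Since $|Q|\le f+1$, the claim follows.

So the first recursive call lowers the excess by one, and the second lowers it by at least $\lceil x/(f+1)\rceil$. The initial excess is at most $x_0:=50p^2$. A path in the recursion tree therefore has at most $x_0$ steps, of which at most $(f+1)\ln x_0+1$ are second calls. A leaf is determined by the positions of the second calls on its path. Thus each $S\in\mathcal S$ yields at most
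$$(x_0+1)^{(f+1)\ln x_0+1}=2^{O(\log^22p)}$$
leaves. Each call takes polynomial time. □

**Theorem 2.** *Fix a finite family $\mathcal F$. The maximum clique problem can be solved in time $1.28^{g_{\mathcal F}}d^{O(1)}n$ on all graphs if and only if it can be solved in polynomial time on $\mathcal F$-free graphs.*

*Proof.* An $\mathcal F$-free graph has $g_{\mathcal F}=0$, which gives the "only if" direction.

For the converse, we first show that **main** is correct. Every recorded value is the size of a clique, so the answer is "no" when $\omega<b-p$. Suppose that $\omega\ge b-p$, and let $K$ be a maximum clique. It lies in some $G_i$. By Theorem 1, it is covered by a subproblem $(Z,U)$ output by **cover**$(G_i,b,p)$. Then $|Z|+\omega(G[U])=\omega$, and step 3 records this value. So **main** returns $\omega$.

Each $G_i$ has at most $d+1$ vertices. It can be built in time $O(d^2)$ by scanning the right-neighborhoods of its vertices. Step 3(a) takes time $d^{O(1)}$ per subproblem, by assumption. In step 3(b), Theorem 1 bounds the vertex cover budget by $p+f$. Trying every budget up to this value takes time $1.2738^pd^{O(1)}$. So **main** runs in time
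$$1.2738^p\,2^{O(\log^22p)}\,d^{O(1)}n=O\big(1.28^p\,d^{O(1)}n\big).$$

Run **main** for $p=1,2,\dots$ until it returns a value. This happens at $p=\max\{1,b-\omega\}$, which is at most $g_{\mathcal F}+1$ because $b\le d_{\mathcal F}(G)+1$. Summing over $p$ gives the stated time. A maximum clique itself is obtained by solving the best subproblem constructively. □

**Remark 1 (a Turing kernel).** Omit the calls to **branch**. Deciding whether $\omega\ge b-p$ then reduces, in polynomial time, to polynomially many $\mathcal F$-free instances and vertex cover instances with budget at most $50p^2+p$. The Nemhauser–Trotter kernel (Chen et al. 2001) shrinks each of the latter to $O(p^2)$ vertices.

**Corollary 1.** *The maximum clique problem can be solved*

1. *in time $1.28^{\max\{0,c-\omega\}}d^{O(1)}n$ on $c$-closed graphs, which is polynomial when $\omega\ge c-O(\log n)$;*
2. *in time $1.2^cn^{O(1)}$ on $c$-closed graphs;*
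3. *in time $1.28^{g_{\mathcal F}}d^{O(1)}n$ on all graphs, when $\mathcal F$ is $\{CP_t\}$ for a fixed $t$, or $\{\overline{K_{1,3}}\}$, or $\{\overline{P_6}\}$.*

*Proof.* Item 3 follows from Theorem 2 and the algorithms cited in Section 2.3. Item 1 follows by taking $\mathcal F=\{CP_1\}$.

For item 2, apply Theorem 1 with $\mathcal F=\{CP_1\}$ and $b=p=c$. Every clique is covered, and each $U$ is a clique or has at most $c+2$ vertices. Solve the latter instances with the algorithm of Xiao & Nagamochi (2017), which takes time $1.1996^kk^{O(1)}$ on $k$ vertices. Finally, $1.1996^c2^{O(\log^22c)}=O(1.2^c)$. □

In particular, the community graphs of Section 2.1 are solved in polynomial time as soon as one community has at least $sr^2+2D$ members. The communities need not be given.

Because Theorem 1 covers all large cliques, it can also be used for counting.

**Corollary 2.** *Fix $t$, and let $\mathcal F=\{CP_t\}$. For $p\ge1$, every graph has at most $2^{p+O(\log^22p)}n^{O(1)}$ maximal cliques of size at least $d_{\mathcal F}+1-p$.*

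*Proof.* Apply Theorem 1 with $b=d_{\mathcal F}+1$. If $(Z,U)$ covers such a clique $K$, then $K\setminus Z$ is a maximal clique of $G[U]$. If $U$ is clean, there are polynomially many choices for it. Otherwise, $U\setminus K$ is a minimal vertex cover of $\overline G[U]$ of size at most $p+f$. Branching on uncovered edges shows that there are at most $2^{p+f}$ such covers. □

The base 2 is best possible. The graph $CP_{p+t}$ has $d_{\mathcal F}+1=2p-1$, and it has $2^{p+t}$ maximal cliques of size $p+t$.

## 4 A Simpler Algorithm for $c$-Closed Graphs

For cliques of size at least $c$ in a $c$-closed graph, no sampling is needed and the polynomials are small. We begin with a count. For comparison, a $c$-closed graph can have $\Omega(3^{c/3})$ maximal cliques in total (Fox et al. 2020).

**Theorem 3.** *A $c$-closed graph with $\overline m$ nonadjacent pairs has at most $\overline m+1$ maximal cliques of size at least $c$.*

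*Proof.* We use induction on $c\ge0$, allowing graphs without edges or vertices. A $0$-closed graph has no nonadjacent pair, so it has one maximal clique.

Let $c\ge1$, and suppose that there are $M\ge1$ maximal cliques of size at least $c$. Fix one of them, $K_0$. Let $M_v$ be the number that contain $v$, and let $\overline m_v$ be the number of nonadjacent pairs in $N(v)$. The graph $G[N(v)]$ is $(c-1)$-closed, so $M_v\le\overline m_v+1$ by induction. Each nonadjacent pair lies in at most $c-1$ neighborhoods. Therefore
$$|K_0|+c(M-1)\le\sum_{v\in V}M_v\le(c-1)\overline m+n.$$
Every vertex outside $K_0$ has a non-neighbor in $K_0$, so $n-|K_0|\le\overline m$. Hence $M-1\le\overline m$. □

A bound that is larger by a factor of $n$ can be deduced from the intersection lemma for set systems of Boros et al. (2004). Neither counting argument finds the cliques efficiently. The following procedure does so, using only the minimum degree heuristic.

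**triples**$(G)$

1. if $G$ is complete, output $V$;
2. for each ordered pair $(u,v)$ of distinct nonadjacent vertices and each $w\in V$ do
   - (a) let $P:=N(u)\cap N(v)\cap N(w)$;
   - (b) while $P$ is not a clique, delete from $P$ a vertex of minimum degree in $G[P]$;
   - (c) if $P\cup\{v\}\cup\Gamma(P\cup\{v\})$ is a clique, output it.

**Theorem 4.** *On a $c$-closed graph, **triples** outputs every maximal clique of size at least $c$, in time $O(n^5)$. If $\omega\ge c$, then applying it to the graphs $G_i$ of **main** finds a maximum clique in time $O(d^5n)$.*

*Proof.* Each of the $O(n^3)$ iterations takes time $O(n^2)$. Let $K\ne V$ be a maximal clique with $|K|\ge c$. Choose $u\notin K$ with as many neighbors in $K$ as possible. Let $T:=K\cap N(u)$ and $A:=K\setminus T$. By maximality, $A\neq\emptyset$. Fix $v\in A$, and let $X:=(N(u)\cap N(v))\setminus K$. Since $T\subseteq N(u)\cap N(v)$,
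$$|X|\le c-1-|T|<|A|.$$

For $x\in X$, let $j(x):=|T\setminus N(x)|$. By the choice of $u$, the vertex $x$ has at most $|T|$ neighbors in $K$. As $x$ is adjacent to $v$, this gives $1\le|N(x)\cap A|\le j(x)$. Thus
$$\frac1{|A|}\sum_{w\in A}\ \sum_{x\in X\cap N(w)}\frac1{j(x)}=\frac1{|A|}\sum_{x\in X}\frac{|N(x)\cap A|}{j(x)}\le\frac{|X|}{|A|}<1.$$
So some $w\in A$ satisfies $\sum_{x\in X\cap N(w)}1/j(x)<1$. For this triple, step 2(a) sets $P=T\cup(X\cap N(w))$.

Suppose that, during step 2(b), we have $P=T\cup X'$ for a nonempty $X'\subseteq X\cap N(w)$. Since $\sum_{x\in X'}1/j(x)<1$, some $x\in X'$ has $j(x)>|X'|$. This vertex has more than $|X'|$ non-neighbors in $P$, while each vertex of $T$ has at most $|X'|$. So $P$ is not a clique, and the deleted vertex belongs to $X'$. Hence step 2(b) ends with $P=T$.

By the choice of $u$, no vertex outside $K$ is adjacent to all of $T\cup\{v\}$. Therefore step 2(c) outputs $K$.

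For the last statement, each $G_i$ is $c$-closed and has at most $d+1$ vertices. Every maximum clique of $G$ is a maximal clique of some $G_i$. □

## 5 Further Observations

Could the term $1.28^{g_{\mathcal F}}$ be improved? Up to a quasi-polynomial factor in the gap, this is the same question as for vertex cover.

**Proposition 1.** *Suppose that maximum clique is polynomial-time solvable on $\mathcal F$-free graphs, and let $T\ge1$ be a nondecreasing function.*

1. *If vertex cover with budget $k$ is solvable in time $T(k)n^{O(1)}$, then maximum clique is solvable in time $T(g_{\mathcal F}+f+1)\,2^{O(\log^2(g_{\mathcal F}+2))}n^{O(1)}$.*
2. *If maximum clique is solvable in time $T(g_{\mathcal F})n^{O(1)}$, then minimum vertex cover is solvable in time $T(\tau)n^{O(1)}$.*

*Proof.* For item 1, use the given algorithm in step 3(b) of **main**. For item 2, note that $g_{\mathcal F}(\overline H)\le n-\omega(\overline H)=\tau(H)$ for every $n$-vertex graph $H$. □

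For example, Kundu et al. (2026) derive a $2^{o(k)}n^{O(1)}$ algorithm for vertex cover from the premise that 3-SAT has a subexponential algorithm. Under the same premise, the factor $1.28^{g_{\mathcal F}}$ in Theorem 2 becomes $2^{o(g_{\mathcal F})}$.

Which patterns give useful gaps? For a single pattern, there is a dichotomy up to quasi-polynomial time.

**Proposition 2.** *Let $\mathcal F=\{F\}$. If every component of $\overline F$ is a path or a subdivided claw, then maximum clique is solvable in time $1.28^{g_{\mathcal F}}2^{(\log n)^{O(1)}}$. Otherwise, it is NP-hard on graphs with $g_{\mathcal F}=0$.*

*Proof.* In the first case, maximum independent set is solvable in quasi-polynomial time on $\overline F$-free graphs (Gartland et al. 2024). Use that algorithm in step 3(a) of **main**. In the second case, maximum independent set is NP-hard on $\overline F$-free graphs (Alekseev 1982). The complements of these graphs have $g_{\mathcal F}=0$. □

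In particular, the nonadjacent pairs in Corollary 1 cannot be replaced by independent triples unless P = NP.

Finally, a graph is *weakly $c$-closed* if its vertices can be ordered so that each vertex has fewer than $c$ later common neighbors with each of its later non-neighbors. The $3^{c/3}n^{O(1)}$ bound of Fox et al. (2020) extends to these graphs. The gap parameterization does not.

**Proposition 3.** *Maximum clique is NP-hard on weakly $c$-closed graphs with $\omega\ge c$, where $c$ is part of the input.*

*Proof.* Given a graph $H$ on $c$ vertices, add $c$ new vertices that are adjacent to all other vertices, including each other. Place the new vertices first in the ordering. They have no non-neighbors, and only $c$ vertices follow them. So the resulting graph is weakly $c$-closed. Its clique number is $c+\omega(H)$. □

## 6 Conclusion

We set out to find parameterizations of the maximum clique problem that improve on the clique-core gap. Every tractable class with finitely many forbidden induced subgraphs supplies one. A graph may contain any number of the forbidden subgraphs and remain easy, provided that their common neighborhoods have degeneracy at most $\omega+O(\log n)$. This brings the clique-core gap, closure, and forbidden induced subgraphs under one algorithm, whose dependence on the parameter is essentially that of vertex cover.

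### 6.1 Open Problems

On the instances of Walteros & Buchanan (2020), we know that $g_{\mathcal F}\le g$, but we have not measured the difference.

**Open Problem 1.** *How small is $g_{\mathcal F}$ on real-life graphs with a large clique-core gap, and can it be exploited by a competitive implementation?*

The overhead in Theorem 1 is quasi-polynomial in $p$. Removing it would reduce maximum clique on $c$-closed graphs, in polynomial time, to instances with at most $c+2$ vertices.

**Open Problem 2.** *Does Theorem 1 hold with $n^{O(1)}$ subproblems for all $p$?*

Our proofs use the finiteness of $\mathcal F$ to list the obstructions and to bound the branching. They therefore do not apply to perfect graphs.

**Open Problem 3.** *Is maximum clique fixed-parameter tractable in $g_{\mathcal F}$ when $\mathcal F$ consists of all odd holes and odd antiholes?*
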